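# The Limits of Non-Adaptive Policies for Adaptive Seeding under Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive seeding, one budget pays first for accessible nodes of a network and then for those of their neighbors who turn up. Rubinstein, Seeman and Singer handle heterogeneous costs by computing a *non-adaptive* policy. Their guarantee against the adaptive optimum is about 0.296, the product of two factors that are each tight. They also show that beating $1-e^{-(1-1/e)}\approx0.4685$ is NP-hard.

We determine how far this approach can be improved for coverage functions. Allow the policy $\beta\ge1$ times the budget of the optimum. The best ratio that a non-adaptive policy computed in randomized polynomial time can approach is then, unless NP = RP, exactly
$$\alpha(\beta)=1-\max_{0\le u\le1}\Big\{u\,e^{-\beta(1-e^{-u})}+(1-u)\,e^{-\beta}\Big\}.$$
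At the original budget this is about 0.4652. So the two tight factors do not multiply, but the known hardness bound is out of reach. With more budget the loss decays only like $1/(e\beta)$, whereas on deterministic instances it decays exponentially. When costs are small, the same threshold governs all policies that must answer each neighbor on arrival, in a worst-case order.

## 1 Introduction

Influence maximization asks for a set of early adopters that starts a large cascade [8]. Often the most influential users cannot be approached directly. In *adaptive seeding* [15], one first rewards some accessible users, waits to see which of their neighbors respond, and spends the remaining money on those neighbors. Rubinstein, Seeman and Singer [13] introduced the version in which users have different prices.

**Non-adaptive policies.** The main tool in [13] is a policy that decides in advance how likely it is to seed each neighbor, and pays for the second stage in expectation. Two results are combined:

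- The best such policy can be approximated within $1-e^{-(1-1/e)}$.
- The best such policy is worth at least $1-1/e$ times the adaptive optimum.

The product is about 0.296. When costs are small, the policy can be run within a hard budget at negligible loss. On the other side, [13] proves a hardness bound of about 0.4685, using coverage functions on instances with no randomness at all.

*How close to the adaptive optimum can an efficiently computed non-adaptive policy come?*

### 1.1 The difficulty in shared neighbors

**Saturation.** A neighbor who appears with probability $p$ cannot be seeded with probability above $p$, however many of its parents are chosen. A second parent is worthless to such a neighbor.

**Insurance.** Suppose this neighbor is free and has an expensive substitute. An adaptive policy buys the substitute only when the free neighbor is absent. A non-adaptive policy must buy it beforehand, and wastes the money whenever the free neighbor appears.

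Our lower bound attaches the free neighbors and their substitutes to the same parents, so that both losses fall on the same elements. Our algorithm shows that, for coverage functions, no arrangement is worse.

### 1.2 Our results

Throughout, $\beta\ge1$ is a constant and OPT is the value of the best adaptive policy with budget $B$.

**A lower bound.** It is NP-hard to find a non-adaptive policy of cost at most $\beta B$ and value at least $(\alpha(\beta)+\epsilon)\mathrm{OPT}$ (Theorem 3.1). This holds for unweighted coverage functions, with arbitrarily small costs, even when every node of positive cost is deterministic. For every $\beta$ we have $\alpha(\beta)<1-e^{-\beta(1-1/e)}$.

**A matching algorithm.** For explicitly given weighted coverage functions and arbitrary costs, a randomized polynomial-time algorithm finds a non-adaptive policy of cost at most $\beta B$ and expected value at least $(\alpha(\beta)-\epsilon)\mathrm{OPT}$ (Theorem 4.1).

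The table compares the threshold with what is attainable for coverage functions when only one of the two obstacles is present.

| $\beta$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Deterministic instances: $1-e^{-\beta(1-1/e)}$ | 0.4685 | 0.7175 | 0.9576 | 0.9982 |
| Unlimited computation: $1-1/(e\beta)$ | 0.6321 | 0.8161 | 0.9264 | 0.9632 |
| **Both obstacles: $\alpha(\beta)$** | **0.4652** | **0.7025** | **0.9122** | **0.9611** |

To come within $\epsilon$ of the optimum, a budget factor of $O(\log(1/\epsilon))$ suffices on deterministic instances. With probabilities, non-adaptive policies need a factor of $\Theta(1/\epsilon)$.

**Online policies.** Suppose neighbors respond one at a time, in a worst-case order, and each needs an immediate answer. For coverage functions with small costs, the threshold is again $\alpha(\beta)$, now with a hard budget (Theorem 5.1). Reacting to earlier responses does not improve the worst-case ratio.

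### 1.3 Scope of the results

The influence functions of the independent cascade and linear threshold models are averages of coverage functions [8], and sampling gives explicit approximations to them. For general monotone submodular functions our lower bound applies but our algorithm does not.

The lower bound covers any method that computes a non-adaptive policy and then discards nodes to meet the budget. It does not cover methods that re-optimize the second stage after seeing the whole realization.

### 1.4 Related work

**Adaptive seeding.** The unit-cost problem is studied in [15, 7, 2]. Badanidiyuru et al. [2] prove that the adaptivity gap is $1-1/e$. They also give a planted-clique obstacle to a subroutine for optimizing non-adaptive policies, and turn to locally-adaptive policies instead. The closest work to ours is [13], whose bounds leave the interval $[0.296,0.4685]$ for the question above.

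**Hardness of approximation.** We start from Feige's theorem for Max-Cover [4], in a form for varying budgets that is also used in [5]. Our reduction extends the product of two Max-Cover instances in [13]. Krishnaswamy and Sviridenko [9] use a related composition for multi-level facility location.

**Rounding.** Our rule for shared neighbors is a form of ironing [11], and is close in spirit to fair contention resolution [6]. To enforce the budget we use partial enumeration as in [10] and the correlation argument of [3]. Online submodular selection against an offline benchmark is studied in [14].

## 2 Preliminaries

An instance has first-stage nodes $X$, second-stage nodes $Y=\mathcal N(X)$, a bipartite graph between them, costs $c\ge0$ and a budget $B$. Each $i\in Y$ is realized independently with probability $p_i$.

A *coverage function* has elements $z\in Z$ with weights $w_z\ge0$. Element $z$ is covered by the nodes in a listed set $Y_z\subseteq Y$, and $f(T)$ is the weight covered by $T$.

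An *adaptive policy* seeds $S\subseteq X$, observes which nodes of $\mathcal N(S)$ are realized, and seeds a set $T$ of them with $c(S)+c(T)\le B$. OPT is the largest possible $\mathbb E f(T)$.

A *non-adaptive policy* is a pair $(S,y)$ with $0\le y_i\le p_i$, and $y_i=0$ outside $\mathcal N(S)$. It selects each realized node $i$ independently with probability $y_i/p_i$. This is the notion in [13], with $y_i=p_iq_i$. Its cost and value are
$$C(S,y)=c(S)+\sum_i c(i)y_i,\qquad F(y)=\sum_z w_z\Big(1-\prod_{i\in Y_z}(1-y_i)\Big).$$

**The threshold.** With $g(v)=1-e^{-\beta v}$, we can write
$$\alpha(\beta)=\min_{0\le u\le1}\big\{u\,g(1-e^{-u})+(1-u)\,g(1)\big\}.\tag{1}$$
At $u=1$ the expression equals $1-e^{-\beta(1-1/e)}$. Its derivative there is $e^{-\beta}-(1-\beta/e)e^{-\beta(1-1/e)}>0$, so the minimum is strictly smaller. For $\beta=1$ the minimum is $0.46516\ldots$, attained near $u=0.81$.

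Taking $u=1/\beta$ gives $1-\alpha(\beta)\ge1/(e\beta)$. As $\beta\to\infty$, values $u\ge\beta^{-1/2}$ give a loss of $e^{-\Omega(\sqrt\beta)}$, and smaller values have $1-e^{-u}\sim u$. Hence $1-\alpha(\beta)\sim1/(e\beta)$.

## 3 The Lower Bound

**Theorem 3.1.** *Fix $\beta\ge1$ and $\epsilon,\delta>0$. Consider instances with an unweighted coverage function in which every node costs at most $\delta B$, and every second-stage node of positive cost has probability one. It is NP-hard to distinguish between:*

- ***Completeness:*** $\mathrm{OPT}\ge(1-\epsilon)|Z|$.
- ***Soundness:*** *every non-adaptive policy of cost at most $\beta B$ has value at most $(\alpha(\beta)+\epsilon)|Z|$.*

The value of a non-adaptive policy is easy to compute. So an algorithm that beats $\alpha(\beta)$ by a constant would imply P = NP. If it is randomized and does so in expectation, it would imply NP = RP.

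### 3.1 Warmup: the price of insurance

We first remove the computational difficulty. For coverage functions, the next statement extends Lemma 5.1 of [13] to larger budgets.

**Proposition 3.2.** *For coverage functions there is always a non-adaptive policy of cost at most $\beta B$ and value at least $(1-\frac1{e\beta})\mathrm{OPT}$. The constant cannot be improved.*

*Proof.* Keep the first stage of an optimal adaptive policy. Let $r_i$ be the probability that this policy seeds $i$, and set $y_i=\min(p_i,\beta r_i)$. The cost is at most $\beta B$.

Fix $z$ and put
$$A=\{i\in Y_z:y_i=p_i\},\qquad u=\prod_{i\in A}(1-p_i),\qquad b=\min\Big(u,\sum_{i\in Y_z\setminus A}r_i\Big).$$
The adaptive policy covers $z$ with probability at most $1-u+b$. Ours covers it with probability at least $1-ue^{-\beta b}$. The difference
$$1-ue^{-\beta b}-\Big(1-\frac1{e\beta}\Big)(1-u+b)$$
is concave in $b$ and nonnegative at $b=0$ and $b=u$. This proves the guarantee.

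For tightness, take one free first-stage node, $J$ elements, $u=1/\beta$ and $B=\lceil uJ\rceil$. Each element is covered by its own free node of probability $1-u$, and by its own $D$ nodes of cost one and probability $p$. Let $J\to\infty$, $p\to0$ and $pD\to\infty$.

An adaptive policy pays only where the free node is absent, and covers $(1-o(1))J$ elements. A non-adaptive policy that spends $t$ on an element misses it with probability at least $ue^{-t/(1-p)}$. The average of $t$ is at most $1+o(1)$, so by convexity it misses a fraction at least $(1-o(1))/(e\beta)$. □

### 3.2 The tight bound

We use the following form of Feige's theorem. Appendix A gives a proof, since we need both bounded set sizes and all budgets.

**Lemma 3.3 (after [4]).** *For every $\epsilon>0$ there is a constant $\Delta$ such that, given an integer $K$ and a family $X$ of subsets of a universe $W$, each of size at most $\Delta$, it is NP-hard to distinguish between:*

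- *Yes: some $K$ sets cover $W$.*
- *No: for every $\ell$, any $\ell$ sets leave at least an $e^{-\ell/K}-\epsilon$ fraction of $W$ uncovered.*

We may assume $K\ge1/\delta$, since otherwise exhaustive search decides the instance.

#### The reduction

Choose a rational $u\in(0,1)$ at which the expression in (1) is at most $\alpha(\beta)+\epsilon$. Choose a constant $J\ge\epsilon^{-2}$ with $uJ$ an integer.

The first-stage nodes are the sets in $X$. The elements are $Z=W\times[J]\times W$, and we call $\{(w,j)\}\times W$ a *row*. There are two kinds of second-stage nodes.

- **Volunteers.** Each row $(w,j)$ has a free node that covers exactly that row. It has probability $1-u$ and is adjacent to every $x\ni w$.
- **Bundles.** Take any $x,v\in X$ and any sets $J_w\subseteq[J]$ of size $uJ$, one for each $w\in x$. For each such choice there is a node of probability one, adjacent only to $x$, that covers
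$$\{(w,j,w'):w\in x,\ j\in J_w,\ w'\in v\}.$$

There are at most $2^{J\Delta}|X|^2$ bundles. A bundle can be aimed at the rows whose volunteers are absent. It cannot favor one $w\in x$ over another.

To set the costs, let $a=1-(1+u)e^{-u}$ and $b=ue^{-u}$. Both are positive, and the tangent at $t=1$ gives
$$1-e^{-ut}\le a+bt\qquad(t\ge0).\tag{2}$$
Define the convex function
$$m(s,t)=u\,e^{-as-bt}+(1-u)e^{-s}.$$
Since $a+b=1-e^{-u}$, we have $m(\beta,\beta)\ge1-\alpha(\beta)-\epsilon$.

Let $(\lambda_1,\lambda_2)=-\nabla m(\beta,\beta)$. Its entries are positive and sum to at most one. Choose rationals $c_k\in[\lambda_k,(1+\epsilon)\lambda_k]$ for $k=1,2$. A first-stage node costs $c_1/K$, a bundle costs $c_2/K^2$, and $B=c_1+c_2$. Every cost is at most $\delta B$.

**Completeness.** Seed a cover of $W$ by $K$ sets, and then all realized volunteers. For each $w$, choose $J_w$ to contain as many indices of absent volunteers as possible. For every pair $x,v$ of sets in the cover, seed the bundle given by these $J_w$. The total cost is $B$.

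Every row with a realized volunteer, or with $j\in J_w$, is fully covered. The expected uncovered fraction is therefore at most
$$\frac{\mathbb E(\mathrm{Bin}(J,u)-uJ)^+}{J}\le J^{-1/2}\le\epsilon.$$

**Soundness.** Take a No instance and a policy $(S,y)$ of cost at most $\beta B$. Let $t_x$ be $1/K$ times the sum of $y_i$ over the bundles adjacent to $x$. Put $s=|S|/K$ and $t=\sum_xt_x/K$. The policy costs $c_1s+c_2t$.

Let $Kt_{wj}$ be the expected number of selected bundles with $w\in x$ and $j\in J_w$. By the No condition and Jensen's inequality, the bundles miss an expected fraction at least $e^{-t_{wj}}-\epsilon$ of row $(w,j)$. Independently, the volunteer of that row is unseeded with probability at least $u$. Because every $J_w$ has size $uJ$,
$$\frac1J\sum_jt_{wj}=u\sum_{x\ni w}t_x.$$
If $w$ lies in no set of $S$, its rows are entirely uncovered. Applying Jensen's inequality over $j$, the expected uncovered fraction of $Z$ is at least
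$$u\,\mathbb E_w\Big[e^{-u\sum_{x\ni w}t_x}\Big]+(1-u)\Pr_w\Big[w\notin\bigcup S\Big]-\epsilon,\tag{3}$$
where $w$ is uniform in $W$.

The probability in (3) is at least $e^{-s}-\epsilon$. To bound the expectation, form $S'\subseteq S$ by keeping each $x$ independently with probability $1-e^{-ut_x}$. The expectation in (3) is exactly the expected fraction of $W$ missed by $S'$. By (2), $\mathbb E|S'|/K\le as+bt$. The No condition and Jensen's inequality bound this fraction below by $e^{-as-bt}-\epsilon$.

Thus (3) is at least $m(s,t)-2\epsilon$. The budget gives $\lambda_1s+\lambda_2t\le(1+\epsilon)\beta(\lambda_1+\lambda_2)$, so by convexity
$$m(s,t)\ge m(\beta,\beta)-\lambda_1(s-\beta)-\lambda_2(t-\beta)\ge m(\beta,\beta)-\epsilon\beta.$$
The policy covers at most an $\alpha(\beta)+(3+\beta)\epsilon$ fraction of $Z$. Rescaling $\epsilon$ proves Theorem 3.1. □

## 4 A Matching Non-Adaptive Algorithm

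**Theorem 4.1.** *Fix $\beta\ge1$ and $\epsilon>0$. For explicitly given weighted coverage functions and arbitrary nonnegative costs, a randomized polynomial-time algorithm returns a non-adaptive policy whose cost is always at most $\beta B$ and whose expected value is at least $(\alpha(\beta)-\epsilon)\mathrm{OPT}$.*

We round a relaxation of the adaptive problem directly, and so avoid paying the two losses separately. Sections 4.1–4.3 hold for every $\beta>0$ and control the cost in expectation. Section 4.4 makes the relaxation polynomial and enforces the budget. We suppress the negligible errors from evaluating exponentials to polynomially many bits.

### 4.1 The relaxation

For each $z$, let $\mathcal D_z$ be a distribution on subsets $R\subseteq Y_z$. It will be the law of the realized part of $Y_z$, or an estimate of that law.

The program has variables $s_x\in[0,1]$, and $r_{xi}\in[0,s_x]$ for each edge $(x,i)$. For each $z$ and each $R$ in the support of $\mathcal D_z$, it also has flows $\phi^z_{xi}(R)\ge0$ on the edges. These vanish unless $i\in R$. Write $\Phi_z(R)=\sum_{x,i}\phi^z_{xi}(R)$.
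$$\begin{aligned}
\text{maximize}\quad&\sum_zw_z\,\mathbb E_{R\sim\mathcal D_z}\Phi_z(R)\\
\text{subject to}\quad&\sum_x\Big(c(x)s_x+\sum_ic(i)r_{xi}\Big)\le B,\\
&\sum_i\phi^z_{xi}(R)\le s_x,\qquad\Phi_z(R)\le1,\\
&\mathbb E_{R\sim\mathcal D_z}\phi^z_{xi}(R)\le r_{xi}.
\end{aligned}\tag{LP}$$

With the true laws, every adaptive policy gives a solution of the same value. Let $s$ indicate its first-stage set, and assign each neighbor $i$ to one seeded parent $x$. On that edge, let $r_{xi}$ be the probability that $i$ is seeded. Let $\phi^z_{xi}(R)$ be the probability, given $R$, that $i$ is the first seeded node of $Y_z$ in a fixed order.

### 4.2 The algorithm

Fix a feasible solution. Discard nodes with $s_x=0$ or $p_i=0$. Put $\mu_x=\beta s_x$ and $h_{xi}=r_{xi}/s_x$, with $h_{xi}=0$ on non-edges. For a set $I$ we write $\mu(I)=\sum_{x\in I}\mu_x$, and likewise for other vectors.

> **Algorithm 1: IronedRounding**
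>
> 1. For each $i\in Y$, partition $\{x:r_{xi}>0\}$ into blocks $I_1,I_2,\dots$. Writing $\tau_k=\mu(I_1\cup\dots\cup I_k)$, let $I_k$ be a nonempty set $I$ of remaining parents that maximizes
> $$\frac{\sum_{x\in I}\mu_xh_{xi}}{e^{-\tau_{k-1}}(1-e^{-\mu(I)})},$$
> and let $\theta_k$ be the maximum.
> 2. Put each $x$ in $S$ independently with probability $1-e^{-\mu_x}$.
> 3. Set $y_i(S)=\min(p_i,\theta_k)$, where $I_k$ is the first block of $i$ that meets $S$. If there is none, set $y_i(S)=0$.

The blocks, and the numbers $\tau_k$ and $\theta_k$, depend on $i$.

Step 1 need only try prefixes in decreasing order of $h_{xi}$. To see this, take a maximizer $I^*$, and let $\ell_0+\ell_1v$ be the tangent to $\theta_ke^{-\tau_{k-1}}(1-e^{-v})$ at $v=\mu(I^*)$. Here $\ell_0>0$. The prefix $\{x:h_{xi}\ge\ell_1\}$ maximizes $\sum_{x\in I}\mu_x(h_{xi}-\ell_1)$, so it makes this sum at least $\ell_0$. It is therefore nonempty and also attains $\theta_k$.

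**Lemma 4.2.** *For each $i$:*

1. *$\theta_1\ge\theta_2\ge\cdots$.*
2. *$\mathbb E\,y_i(S)\le\beta\sum_xr_{xi}$.*
3. *If $0\le\nu\le\mu$, then $\theta_ke^{-\tau_{k-1}}(1-e^{-\nu(I_k)})\ge\sum_{x\in I_k}\nu_xh_{xi}$.*
4. *If $x\in I_k$, then $\theta_k\le e^{\tau_k}h_{xi}$.*

*Proof.* By construction,
$$\sum_{x\in I_k}\mu_xh_{xi}=\theta_k(e^{-\tau_{k-1}}-e^{-\tau_k}).\tag{4}$$

For part 1, apply the maximality of $\theta_k$ to $I_k\cup I_{k+1}$ and subtract (4).

For part 2, note that $I_k$ is the first block met with probability $e^{-\tau_{k-1}}-e^{-\tau_k}$, and sum (4) over $k$.

Part 3 holds at the vertices of the box $0\le\nu\le\mu$, by maximality. The difference of its two sides is concave in $\nu$, so it holds throughout the box.

For part 4, apply maximality to $I_k\setminus\{x\}$ and subtract from (4). This gives $\mu_xh_{xi}\ge\theta_ke^{-\tau_k}(e^{\mu_x}-1)\ge\theta_ke^{-\tau_k}\mu_x$. □

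Let $P_i$ be the union of the blocks with $\theta_k\ge p_i$. Any one of these parents saturates $i$. For an element $z$ and $R\subseteq Y_z$, define
$$P(R)=\bigcup_{i\in R}P_i,\qquad H_x=\sum_{i\in Y_z:\,x\notin P_i}h_{xi},$$
$$V_z(R)=\sum_{x\in P(R)}s_x+\sum_{x\notin P(R)}s_x(1-e^{-H_x}).$$

The next lemma says that each neighbor is at least as useful as a volunteer shared by $P_i$ together with private bundles at its other parents.

**Lemma 4.3.** *The function $S\mapsto F(y(S))$ is monotone and submodular. Averaged over $S$, the policy covers $z$ with probability at least $\mathbb E\,g(V_z(R))$, where $R$ has the true law of the realized part of $Y_z$.*

*Proof.* Draw independent uniform $\xi_i\in[0,1]$. Let $Q_i$ be the union of the blocks of $i$ with $\min(p_i,\theta_k)>\xi_i$. By Lemma 4.2(1), $y_i(S)=\Pr[S\cap Q_i\ne\emptyset]$ for each fixed $S$. Hence $z$ is covered with the probability that $S$ meets $\bigcup_{i\in Y_z}Q_i$. This proves the first claim.

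Put $m^i_x=\mathbf 1[x\notin Q_i]$. Averaging over $S$, the probability of missing $z$ is
$$\mathbb E\exp\Big(-\sum_x\mu_x\Big(1-\prod_{i\in Y_z}m^i_x\Big)\Big).\tag{5}$$
Draw $R$ independently of the $\xi_i$. Define $\tilde m^i_x=\mathbf 1[i\notin R]$ for $x\in P_i$, and $\tilde m^i_x=e^{-h_{xi}}$ otherwise. These vectors are independent across $i$. We replace each $m^i$ by $\tilde m^i$, one at a time, and show that (5) never decreases.

Condition on the vectors of the other nodes, and let $\nu_x\le\mu_x$ be $\mu_x$ times the product of their $x$-coordinates. It suffices to prove
$$\mathbb E\,e^{-\nu(Q_i)}\le\Big(1-p_i(1-e^{-\nu(P_i)})\Big)\exp\Big(-\sum_{x\notin P_i}\nu_x(1-e^{-h_{xi}})\Big).\tag{6}$$
The left side equals $1-\mathbb E\,y_i(S_\nu)$, where $S_\nu$ contains each $x$ independently with probability $1-e^{-\nu_x}$. The first block met by $S_\nu$ is $I_k$ with probability at least $e^{-\tau_{k-1}}(1-e^{-\nu(I_k)})$. By Lemma 4.2(3), the left side of (6) is at most
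$$1-p_i(1-e^{-\nu(P_i)})-\sum_{x\notin P_i}\nu_xh_{xi}.$$
The right side of (6) is at least this quantity, since $1-e^{-h}\le h$ and $(1-a)e^{-b}\ge1-a-b$ for $a\in[0,1]$ and $b\ge0$.

After all the replacements, (5) becomes $\mathbb E\,e^{-\beta V_z(R)}$. □

### 4.3 The worst element

In the hard instance, each element has one unit of first-stage mass, and all of it uses the same parameter $u$. A general solution can spread an element over much more mass, with different parents active in different realizations. We show that this is never worse.

**Lemma 4.4.** *For any distribution $\mathcal D_z$ and any feasible solution of the corresponding (LP),*
$$\mathbb E_{R\sim\mathcal D_z}\,g(V_z(R))\ge\alpha(\beta)\,\mathbb E_{R\sim\mathcal D_z}\Phi_z(R).$$

*Proof.* We drop $z$ and $R$ from the notation. Let $\Lambda=g(1)-\alpha(\beta)$. For $u\in[0,1]$ and $d=1-e^{-u}$,
$$u\,(g(1)-g(d))\le\min\{\Lambda,\ g(d)\}.\tag{7}$$
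The first bound is (1). The second follows from $g(d)\ge d\,g(1)$ and $(1+u)d\ge u$.

*Splitting the flow.* Write the flow through $x$ as $A_x+U_x$. All of it counts as $A_x$ when $x\in P(R)$, and as $U_x$ otherwise. Put
$$u_x=\mathbb EU_x/s_x\in[0,1],\qquad d_x=1-e^{-u_x}.$$
If $x\notin P(R)$, the flow through $x$ uses only nodes $i$ with $x\notin P_i$. The last constraint of (LP) therefore gives $u_x\le H_x$. Since also $A_x\le s_x$,
$$V\ge\sum_xs_xd_x+\sum_xA_x(1-d_x).\tag{8}$$

*Pooling the light parents.* Let $d_0$ be the largest number in $[0,1-1/e]$ such that
$$d_0\le\sum_xs_x\min(d_x,d_0).$$
Put $L=\{x:d_x>d_0\}$, $s_0=1-s(L)$ and $u_0=-\ln(1-d_0)\in[0,1]$. We claim that $s_0>0$ and
$$\sum_{x\notin L}s_xd_x\ge s_0d_0,\qquad\sum_{x\notin L}s_xu_x\le s_0u_0.\tag{9}$$
The first inequality restates the condition on $d_0$.

If $d_0=1-1/e$, then $L$ is empty and $s_0=u_0=1$. The second inequality then follows from $\Phi\le1$.

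Otherwise the condition fails just above $d_0$. So it is an equality at $d_0$, and the right derivative $s(L)$ of its right side is less than one. For $d_0>0$, convexity of $-\ln(1-d)$ gives $u_x\le d_xu_0/d_0$ outside $L$, and the second inequality follows. For $d_0=0$, both of its sides vanish.

Regard $0$ as an extra parent, and let $L_0=L\cup\{0\}$. Then $s(L_0)=1$.

*One realization.* Let $A^-$ and $U^-$ be the sums of $A_x$ and $U_x$ over $x\notin L$. Define the idle masses $\iota_j=s_j-A_j-U_j$ for $j\in L$, and $\iota_0=s_0$. Their total is
$$\iota=A^-+U^-+1-\Phi>0.$$
Let $\pi_j=\iota_j/\iota$ and $\bar d=\sum_{j\in L_0}\pi_jd_j$, so that $\bar d\ge d_0$. By (8) and (9),
$$\begin{aligned}
V&\ge\sum_{j\in L_0}s_jd_j+\sum_{j\in L}A_j(1-d_j)+A^-(1-d_0)\\
&=\sum_{j\in L}A_j+\sum_{j\in L}U_jd_j+\iota\bar d+A^-(1-d_0)\\
&\ge\sum_xA_x+\sum_{j\in L}U_jd_j+U^-d_0+(1-\Phi)\sum_{j\in L_0}\pi_jd_j.
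\end{aligned}$$
The last line is a convex combination of $1$ and the $d_j$. As $g$ is increasing and concave,
$$g(V)\ge\Phi g(1)-\sum_{j\in L}U_j\big(g(1)-g(d_j)\big)-U^-\big(g(1)-g(d_0)\big)+(1-\Phi)\sum_{j\in L_0}\pi_jg(d_j).$$
Since $(1-\Phi)\pi_j\le\iota_j\le s_j$, the final term is at least
$$(1-\Phi)\Lambda-\sum_{j\in L_0}s_j\big(\Lambda-g(d_j)\big)^+.$$

*Taking expectations.* We have $\mathbb EU_j=s_ju_j$, and $\mathbb EU^-\le s_0u_0$ by (9). Therefore
$$\mathbb Eg(V)\ge\alpha(\beta)\,\mathbb E\Phi+\Lambda-\sum_{j\in L_0}s_j\Big[u_j\big(g(1)-g(d_j)\big)+\big(\Lambda-g(d_j)\big)^+\Big].$$
By (7), each bracket is at most $\Lambda$. Since $s(L_0)=1$, the lemma follows. □

On a deterministic instance there is only one realization. There $s_xd_x\ge(1-1/e)U_x$, and $u_x=0$ whenever $A_x>0$. So (8) gives $V\ge(1-1/e)\Phi$, and the constant in Lemma 4.4 and Theorem 4.1 improves to $g(1-1/e)$. This is the first row of the table in Section 1.2.

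### 4.4 Proof of Theorem 4.1

Let $\epsilon$ be small. First delete every second-stage node that cannot be afforded together with any of its parents. Afterwards $w_zp_i\le\mathrm{OPT}$ whenever $i\in Y_z$.

**Partial enumeration.** Take an optimal adaptive policy, and assign each neighbor to one seeded parent. Let $b_x$ be $c(x)$ plus the expected spending on the nodes assigned to $x$. Then $\sum_xb_x\le B$. Sort the seeded parents by decreasing $b_x$, and consider the first $\lceil1/\epsilon\rceil$ consecutive groups of $\lceil\epsilon^{-5}\rceil$ parents.

If there are too few parents to form these groups, let $G$ contain them all. Otherwise, by submodularity, some group can be deleted with its assigned nodes at a loss of at most $\epsilon\,\mathrm{OPT}$. Delete it, and let $G$ consist of the parents before it. With $B'=B-c(G)$, every later parent has $b_x\le\epsilon^5B'$.

The algorithm tries every affordable set $G$ of size $O(\epsilon^{-6})$ and returns the best resulting policy. For each $G$, it removes $G$ and all edges into $\mathcal N(G)$. It then gives each node of $\mathcal N(G)$ a new, free, *private* parent. It uses (LP) with budget $B'$ and the extra constraints
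$$c(x)s_x+\sum_ic(i)r_{xi}\le\epsilon^5B's_x\qquad\text{for every non-private }x.\tag{10}$$
For the correct $G$ and the true laws, the trimmed policy gives a feasible solution of value at least $(1-\epsilon)\mathrm{OPT}$. We analyze this choice.

**Sampling.** Let $n$ bound the numbers of nodes, edges and elements, and put $\eta=\epsilon/n^3$. Let $\sigma_z$ be the probability that some node of $Y_z$ is realized. Then $\sum_zw_z\sigma_z\le n^2\,\mathrm{OPT}$.

Let $\mathcal D_z$ give the empty set its true probability $1-\sigma_z$. Spread the remaining mass equally over $M$ samples of the realized part of $Y_z$, conditioned to be nonempty. Such a sample is drawn by first choosing its first realized node.

With $M$ polynomial, Hoeffding's inequality gives the following with probability at least $1-\epsilon$. For every $z$, the true and sampled means differ by at most $\eta\sigma_z$ for:

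- each flow $\phi^z_{xi}(\cdot)$ of the trimmed policy;
- each function $R\mapsto1-\exp\big(-v_0-\sum_{x\in P(R)}v_x\big)$, for all choices of the sets $P_i$ and of $v_0,v_x\in[0,\beta n]$.

For the second family, round the parameters to multiples of $\eta/(4(n+1))$ and take a union bound over the resulting $\exp(\mathrm{poly}(n))$ functions.

Scale down each flow of the trimmed policy, where needed, so that its sampled mean is at most $r_{xi}$. This shows that the sampled program has value at least $(1-2\epsilon)\mathrm{OPT}$.

Solve the sampled program, and run Algorithm 1 with $\beta'=(1-3\epsilon)\beta$ in place of $\beta$. By concavity, $\alpha(\beta')\ge(1-3\epsilon)\alpha(\beta)$. The function $g(V_z(\cdot))$ belongs to the second family, so Lemmas 4.3 and 4.4 give
$$\mathbb EF(y(S))\ge(\alpha(\beta)-O(\epsilon))\,\mathrm{OPT}.\tag{11}$$

For $i\in\mathcal N(G)$, replace $y_i(S)$ by its expectation. This is allowed because $G$ will be seeded. It preserves (11), because $F$ is multilinear and a private parent affects only its own child. The value remains monotone and submodular in $S$, which from now on contains only non-private nodes.

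**Enforcing the budget.** By Lemma 4.2(2), the cost beyond $c(G)$ has expectation at most $\beta'B'$. For $i\notin\mathcal N(G)$, write
$$y_i(S)=\sum_k\big(\min(p_i,\theta_k)-\min(p_i,\theta_{k+1})\big)\,\mathbf 1[S\text{ meets }I_1\cup\dots\cup I_k],$$
with $\theta=0$ after the last block. In the cost, replace the indicator by $1$ whenever $e^{-\tau_k}\le\epsilon$. This gives an increasing upper bound $\hat C(S)$ on the cost beyond $c(G)$, with
$$\mathbb E\hat C\le\frac{\beta'B'}{1-\epsilon}\le(1-2\epsilon)\beta B'.$$

A parent $x\in I_k$ affects the modified expression for $y_i$ only if $e^{\tau_k}<1/\epsilon$. It then changes it by at most $\theta_k\le h_{xi}/\epsilon$, by Lemma 4.2(4). So $x$ changes $\hat C$ by at most
$$\ell_x=\frac1\epsilon\Big(c(x)+\sum_ic(i)h_{xi}\Big)\le\epsilon^4B',$$
using (10). The Efron–Stein inequality gives
$$\operatorname{Var}\hat C\le\sum_x\beta's_x\ell_x^2\le\beta\epsilon^3B'^2.$$
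By Chebyshev's inequality, $\hat C\le(1-\epsilon)\beta B'$ with probability at least $1-\epsilon$. (If $B'=0$, this holds with probability one.) Since $\ell_x\le\epsilon\beta B'$, the event $\mathcal E=\{\hat C\le\beta B'\}$ has probability at least $1-\epsilon$, even conditioned on any one $x$ being in $S$.

Output $(G\cup S,y(S))$ if $\mathcal E$ holds, and the empty policy otherwise. The cost is at most $c(G)+\beta B'\le\beta B$.

Finally, order the parents. Write $F(y(S))$ as its value at $S=\emptyset$ plus the marginal value of each $x\in S$ over the earlier members of $S$. Conditioned on $x\in S$, both this marginal value and $\mathbf 1_{\mathcal E}$ are decreasing in the other coordinates. Harris's inequality gives
$$\mathbb E\big[F(y(S))\mathbf 1_{\mathcal E}\big]\ge(1-\epsilon)\,\mathbb EF(y(S)).$$
Together with (11), and after rescaling $\epsilon$, this proves the theorem. □

## 5 Online Policies

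An *online policy* seeds a first-stage set and then meets its neighbors one at a time. On meeting a node, it learns whether that node is realized and decides irrevocably whether to seed it. It may use everything seen so far, and it must respect its budget in every realization. The benchmark is still OPT.

**Theorem 5.1.** *Fix $\beta\ge1$ and $\epsilon>0$. Consider explicitly given coverage functions, with every node costing at most $\delta B$.*

1. *If $\delta$ is small enough in terms of $\epsilon$, a randomized polynomial-time online policy with budget $\beta B$ has expected value at least $(\alpha(\beta)-\epsilon)\mathrm{OPT}$ under every arrival order.*
2. *For every $\delta>0$, no such policy guarantees $(\alpha(\beta)+\epsilon)\mathrm{OPT}$ unless NP = RP. This holds even if the order is given in advance.*

*Proof.* For part 1 we use Lemmas 5.3 and 5.4 of [13]. They apply when each node costs at most a $\delta$ fraction of the budget. Given a non-adaptive policy within the budget, they produce another with the following property: seeding its selected set when that set is affordable, and nothing otherwise, retains a $1-O(\delta^{1/3})$ fraction of the original value.

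Apply this to the output of Theorem 4.1, with budget $\beta B$. Seed each selected node on arrival if the remaining funds allow it. Whenever the whole selected set is affordable, all of it is seeded. So this online policy does at least as well.

For part 2, use the instances of Theorem 3.1 and let all bundles arrive before all volunteers. Bundles are always realized, so the policy makes every payment before it observes anything random. Take its first-stage set and its bundles, and select all available volunteers. The result is a non-adaptive policy of cost at most $\beta B$, whose expected value is at least that of the online policy. Theorem 3.1 now applies. □

## Appendix

### A Proof of Lemma 3.3

The argument is Feige's [4], phrased for Label Cover.

A Label Cover instance is a bipartite graph in which each edge $\mathsf e$ carries a map $\pi_{\mathsf e}$ from left labels to the set $\Sigma$ of right labels. A labeling satisfies $\mathsf e$ if $\pi_{\mathsf e}$ sends its left label to its right label. For every $\eta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied. This holds for biregular graphs whose degrees and alphabet sizes depend only on $\eta$ [1, 12, 4].

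Fix an integer $k\ge2$. A *test* is a right vertex together with a sequence $\mathsf e_1,\dots,\mathsf e_k$ of its edges, repetitions allowed. The universe $W$ consists of all pairs of a test and a map $\omega:\Sigma\to[k]$.

There is a set $(v,a,j)$ for each left vertex $v$, left label $a$ and $j\in[k]$. It *takes part* in the tests in which $\mathsf e_j$ is incident to $v$. In such a test it contains the maps with $\omega(\pi_{\mathsf e_j}(a))=j$. These sets have constant size. Let $K$ be $k$ times the number of left vertices.

Given a satisfying labeling, take the $K$ sets that agree with it. In each test they project to one common label $\sigma$, and the set with $j=\omega(\sigma)$ contains $\omega$. So they cover $W$.

Now suppose that at most an $\eta$ fraction of the edges can be satisfied, and choose any $\ell$ sets. Let $N$ be the number of them that take part in a random test. By biregularity, $\mathbb EN=k\ell/K$.

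Call it a *clash* when two of these sets have different indices $j\ne j'$ and the same projected label. In a test with no clash, at most $N$ coordinates of $\omega$ have a forbidden value, and each has only one. So at least a $(1-1/k)^N$ fraction of the maps is uncovered.

Fix $j\ne j'$ and an integer $T$. Label each left vertex $v$ by a random $a$ for which $(v,a,j)$ was chosen. Label each right vertex by picking a random incident edge, with left end $v'$, and projecting a random $a'$ for which $(v',a',j')$ was chosen. Use arbitrary labels where no choice exists. The expected fraction of satisfied edges is at least
$$T^{-2}\Pr[N\le T\text{ and there is a clash at }j,j'].$$
Hence a clash with $N\le T$ has probability at most $k^2T^2\eta$. The uncovered fraction of $W$ is therefore at least
$$\mathbb E(1-1/k)^N-(1-1/k)^T-k^2T^2\eta.$$
By Jensen's inequality, the first term is at least $(1-1/k)^{k\ell/K}\ge e^{-\ell/K}-1/(k-1)$. Choose $k$, then $T$, then $\eta$, so that each of the three error terms is at most $\epsilon/3$. □
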